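\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\ko}{\kappa_{\rm o}}
\newcommand{\kf}{\kappa_{\rm f}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information with Unobserved On-Off Service: A Kraft Inequality and a Tight Logarithmic Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends status updates, one symbol per slot, over a link that switches On and Off. The updates are independent, uniform strings of $k$ symbols and must be decoded exactly. If the source observes the link, a non-preemptive discipline is within a factor three of the minimum mean age for every On-Off pattern. We determine the cost of not observing it, over all causal codes with shared randomness and no feedback. For $k=1$ there is no cost. For $k\ge2$, the mean ages $\bar\Delta(p)$ of any one code on memoryless links with duty cycle $p$ satisfy
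$\int_0^1 {\rm d}p/(p^2\bar\Delta(p))\le 2/(k-1)$.
Hence no code is within a constant factor of optimal at all duty cycles. Layered codes match this bound up to an absolute constant on every pattern fixed in advance, and the optimal competitive ratio over $N\ge 2k$ slots is $\Theta(\log(N/k))$. For Markov On-Off links with $p\ge\delta$ whose two switching probabilities sum to a value in $[\gamma,1]$, the minimax value of $p\bar\Delta$ is $(1+o(1))\,k\ln(1/\delta)/(4\ln^22)$ as $\delta\to0$ and $k\gamma\to\infty$.
\end{abstract}

\section{Introduction}
Remote monitoring requires fresh information at the destination, and the {\em age of information} (AoI) is the standard measure of freshness \cite{Kaul}. The link that carries the updates is often interrupted by events outside the control of the source, such as a mobile user losing coverage. Sinha, Mankar, Pappas and Dhillon \cite{Sinha} modeled the interruptions by an On-Off process. They computed the mean age and mean peak age when the update in service is kept through an Off state, and when it is replaced by a newer one.

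Both disciplines require the source to know something about the service: when an update is complete, or when the server is Off. A beacon, a broadcast transmitter or a sensor without a receiver has no such knowledge. If an update consists of several symbols, this source faces a dilemma. Moving on early starves a destination that is rarely On, while staying with one update wastes the time of a destination that is mostly On. For throughput the dilemma is resolved by fountain codes \cite{LT}, where one stream is nearly optimal for every outage pattern. This paper asks whether the same is possible for age. We show that it is not, and we determine the loss.

{\em Related works:} Packet management for an uninterrupted server was studied in \cite{Costa}, and optimal preemption for general service times in \cite{Li}. The closest work to ours is that of Yates, Najm, Soljanin and Zhong \cite{Yates}, who send $k$-symbol updates over a memoryless erasure channel. If a symbol is received with probability $p$, they obtain mean age $(\frac32+o(1))k/p$ for large $k$, either with acknowledgments or with a block code tuned to $p$. They observe that the tuning itself calls for some feedback. Najm, Telatar and Nasser \cite{Najm} showed that no coding is needed when $k=1$, and that MDS codes are best among linear codes of a fixed block length. Open-loop choices of block length are optimized for given channel parameters in \cite{Wegener}, and rateless multicast with receiver feedback is optimized in \cite{Wei}. Competitive analysis under arbitrary On-Off patterns was introduced in \cite{Banerjee} for scheduling one-slot updates among several users. We know of no earlier converse for the age of a single code across different duty cycles, and of no feedback-free guarantee for multi-symbol updates under arbitrary patterns.

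Several of our tools have predecessors. The converse for priority encoding transmission \cite{PET} limits the messages that can be recovered from {\em every} large enough set of symbols. An age-optimal code may let most updates be lost, so we need a bound for random sets, the setting of the coverage depth problem \cite{BarLev}. We obtain it by deleting one symbol at a time, as in the proof of Han's inequality \cite{Han}. Logarithmic costs of serving all time scales at once are familiar from restart strategies \cite{LSZ} and harmonic broadcasting \cite{Sudan}. Our bound on nested partitions is a quadratic relative of the stick-breaking problem of de Bruijn and Erd\H{o}s \cite{dBE}. Doubling with a random offset is a standard device, used for example in \cite{GK}.

{\em Contributions:} We consider independent uniform updates of $k\ge2$ symbols, exact decoding, and all causal codes without feedback, including nonlinear codes that mix different updates.
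\begin{itemize}
\item We prove a Kraft-type inequality for the mean ages of one code across all memoryless On-Off links (Theorem~\ref{thm:kraft}). It holds for every $k\ge2$ and every field size.
\item We characterize, up to absolute constants, the guarantees that one code can give for all On-Off patterns (Theorem~\ref{thm:all}). For $\psi$ of regular growth between linear and quadratic, an ideal age of $kx$ can be turned into an actual age of order $k\psi(x)$, on time average, if and only if $\int_1^\infty {\rm d}x/\psi(x)<\infty$. The optimal competitive ratio over $N\ge2k$ slots is $\Theta(\log(N/k))$, against at most three for a source that observes the link.
\item For Markov On-Off links with unknown parameters, we find the exact leading constant of the minimax age when updates are long and the range of duty cycles is wide (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{System Model}
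Time is divided into slots $t=1,2,\dots$. Let $\F$ be a finite field with $q$ elements. Entropies and mutual informations are to base $q$. An update $W_t$ becomes available at the start of slot $t$, and the updates are independent and uniform on $\F^k$. In slot $t$ the source sends one symbol $X_t\in\F$. Let $\On$ be the set of On slots. The destination knows which slots so far were On, and it receives $X_t$ exactly when $t\in\On$. We write $X_S=(X_t)_{t\in S}$.

A {\em blind code} is any sequence of maps
\[
X_t=f_t(W_1,\dots,W_t,R),
\]
where $R$ is a random seed shared with the destination. The seed, the set $\On$ and the updates are mutually independent. Memory and complexity are unrestricted. Since there is no feedback, a guarantee for a blind code applies to any number of destinations at once.

Update $u$ is {\em decoded} at time $t$ if, for the realized $R$ and $\On$, $W_u$ is a function of $X_{\On\cap[1,t]}$. As is usual for erasure codes, recovery must thus succeed for all contents of the updates. A source cannot, for instance, wait for an update that happens to have a short description. Let $U(t)$ be the index of the freshest decoded update. The age at the end of slot $t$ is
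\[
\Delta(t)=t+1-U(t).
\]
As the initial condition, slots $1-k,\dots,0$ count as On and have delivered an update with index $1-k$. The mean age over $N$ slots and the long-run mean age are
\[
\bar\Delta_N=\frac1N\sum_{t=0}^{N-1}\E[\Delta(t)],\qquad
\bar\Delta=\limsup_{N\to\infty}\bar\Delta_N .
\]

We use three models of the service.
\begin{enumerate}
\item {\em Arbitrary:} $\On$ is any fixed set, and expectations are over $R$.
\item {\em Markov:} the link turns Off with probability $\ko$ per On slot, and turns On with probability $\kf$ per Off slot. This is the slotted form of the On-Off process in \cite{Sinha}. Its duty cycle is $p=\kf/(\ko+\kf)$.
\item {\em Memoryless:} slots are On independently with probability $p$, which is the Markov model with $\ko+\kf=1$. Here we write the mean ages as $\bar\Delta_N(p)$ and $\bar\Delta(p)$.
\end{enumerate}

Our benchmark is the {\em ideal age}
\[
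A(t)=\min\{a:\ |\On\cap(t-a,t]|\ge k\},
\]
which satisfies $k\le A(t)\le t+k$. We also compare with the {\em non-preemptive} discipline of a source that learns the state of each slot when it ends. This source repeats each symbol of an update until it is received, and takes a fresh update in the slot after the $k$-th reception.

\section{Age Analysis for Unobserved On-Off Service}
We begin with the benchmark. The first lemma shows that $A(t)$ describes, within a factor three, what an informed source can do.

\begin{lemma}\label{lem:bench}
(i) Every code satisfies $\Delta(t)\ge A(t)$, even if it is chosen with full knowledge of $\On$.
(ii) For all $\On$ and $N$, the non-preemptive discipline satisfies
$\sum_{t=0}^{N-1}\Delta(t)\le3\sum_{t=0}^{N-1}A(t)$.
(iii) Under memoryless service, $\E[A(t)]\le k/p$ and $\E[A(t)^2]\le2k^2/p^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bench}.
\end{proof}

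For $k=1$, the blind code $X_t=W_t$ has $\Delta(t)=A(t)$ for every pattern. As with exponential service, there is no partial progress to lose. From now on, $k\ge2$.

The converse rests on two lemmas. The first bounds how many independent messages can be recovered from random subsets of a fixed collection of symbols. For a finite set $S$, let $S_p$ be the random subset that keeps each element independently with probability $p$.

\begin{lemma}\label{lem:info}
Let $W_1,\dots,W_M$ be independent, and let $X_1,\dots,X_n$ be jointly distributed with them. All variables take finitely many values, and $H(X_i)\le1$ for each $i$. Fix $b>1$ and let $D(S)=\{u: I(W_u;X_S)\ge b\}$. Then, for every $S\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:info}
|D(S)|+\int_0^1\E|D(S_p)|\,\frac{{\rm d}p}{p^2}\le\frac{|S|}{b-1}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

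With $b=k$, equality holds when each $k$-symbol message is encoded by its own MDS code, whatever the block lengths. Mixing messages therefore cannot increase the left side of \eqref{eq:info}.

A low age needs decoded updates that are both frequent and evenly spaced. A weaker link decodes a subset of the updates decoded by a stronger one, so the spacing cannot be even at all duty cycles. The next lemma quantifies this.

\begin{lemma}\label{lem:gaps}
For each $z\in[1,Z]$, let $[0,N]$ be partitioned into $m(z)<\infty$ intervals whose squared lengths sum to $Q(z)$. Suppose that intervals only merge as $z$ increases. Then, for every $\alpha>0$ and with $c=\sqrt2/\ln2$,
\begin{align}
&\alpha\Big[m(1)+\int_1^Zm(z)\,{\rm d}z\Big]
+\frac1\alpha\Big[\frac{Q(Z)}Z+\int_1^Z\frac{Q(z)}{z^2}\,{\rm d}z\Big]\nonumber\\
&\hspace{9em}\ge cN\Big(\ln Z+\frac12\Big).\label{eq:gaps}
\end{align}
\end{lemma}
\begin{proof}
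See Appendix~\ref{app:gaps}.
\end{proof}

Combining the two lemmas gives the main converse.

\begin{thm}\label{thm:kraft}
Let $k\ge2$. Under memoryless service, every blind code satisfies
\begin{equation}\label{eq:kraft}
\int_0^1\frac{{\rm d}p}{p^2\,\bar\Delta(p)}\le\frac2{k-1},
\end{equation}
and, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:minimax}
\sup_{\delta\le p\le1}p\,\bar\Delta(p)\ge\frac{k-1}{4\ln^22}\,\ln\frac1\delta .
\end{equation}
\end{thm}
\begin{proof}
Fix $N$. Give the slots $1,\dots,N-1$ independent uniform labels in $[0,1]$. For $z\ge1$, let $S(z)$ be the set of slots with label at most $1/z$. This realizes all memoryless links together, with $p=1/z$. It also shows that $\bar\Delta_N(p)$ is nonincreasing in $p$.

Let $\mathcal D(z)\subseteq\{1,\dots,N-1\}$ index the updates that, for the realized $R$, are functions of $X_{S(z)}$. These sets shrink as $z$ grows. The points of $\mathcal D(z)$ cut $[0,N]$ into $m(z)=|\mathcal D(z)|+1$ intervals. Let $Q(z)$ be the sum of their squared lengths. Lemma~\ref{lem:info} with $b=k$, applied for each value of $R$, gives
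\begin{equation}\label{eq:count}
\E\Big[m(1)+\int_1^Zm(z)\,{\rm d}z\Big]\le\frac N{k-1}+Z,\qquad Z\ge1.
\end{equation}
Let $[u,u']$ be one of the intervals and let $u\le t<u'$. Causality gives $U(t)\le t$, and $U(t)$ is either in $\mathcal D(z)$ or negative. Hence $U(t)\le u$ and $\Delta(t)\ge t-u+1$. Summing over $t$ and over the intervals yields
\begin{equation}\label{eq:squares}
\E[Q(z)]\le2N\bar\Delta_N(1/z).
\end{equation}
By the Cauchy--Schwarz inequality, $N^2\le m(z)Q(z)$, and then $N^2\le\E[m(z)]\,\E[Q(z)]$. Together with \eqref{eq:count} and \eqref{eq:squares}, this gives
\begin{equation}\label{eq:finite}
\int_1^Z\frac{{\rm d}z}{\bar\Delta_N(1/z)}\le\frac2{k-1}+\frac{2Z}N .
\end{equation}
Letting $N\to\infty$ by Fatou's lemma, and then $Z\to\infty$, proves \eqref{eq:kraft}.

For \eqref{eq:minimax}, assume that the supremum $V$ is finite, and put $Z=1/\delta$ and $L=\ln Z$. Take expectations in \eqref{eq:gaps}, substitute \eqref{eq:count} and \eqref{eq:squares}, divide by $N$, and let $N\to\infty$. The reverse Fatou lemma applies because $\bar\Delta_N(1/z)\le\bar\Delta_N(\delta)$, which is bounded in $N$. We obtain
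\[
\frac\alpha{k-1}+\frac{2V(1+L)}\alpha\ge c\Big(L+\frac12\Big)\quad\text{for all }\alpha>0.
\]
Minimizing over $\alpha$ and squaring gives
\[
\frac{8V(1+L)}{k-1}\ge c^2\Big(L+\frac12\Big)^2\ge c^2L(1+L).
\]
This implies \eqref{eq:minimax}, since $c^2/8=1/(4\ln^22)$.
\end{proof}

An informed source has mean age at most $3k/p$ by Lemma~\ref{lem:bench}. Any bound $\bar\Delta(p)\le C/p$ for all $p$ would make the integral in \eqref{eq:kraft} diverge. So no blind code is within a constant factor of optimal at all duty cycles, even for two-symbol updates.

We next show that \eqref{eq:kraft} is the only obstruction up to constants, even when the pattern is arbitrary. By a {\em coded symbol} of $W_u$ we mean the inner product of $W_u$ with a fresh uniform vector in $\F^k$, drawn from $R$.

Choose shares $s_0,s_1,\dots>0$ with $\sum_js_j\le1$. Layer $j$ divides the slots into consecutive frames of length
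\[
P_j=\lceil8k2^j/s_j\rceil .
\]
In each slot, the {\em layered code} independently selects layer $j$ with probability $s_j$. It then sends a coded symbol of the update generated in the first slot of that layer's current frame. With the remaining probability it sends $0$.

\begin{lemma}\label{lem:tail}
For all $\On$, $N$ and $j\ge0$, the layered code satisfies
\[
\sum_{t=0}^{N-1}\Prob[\Delta(t)>2P_j]\le2e\sum_{t=0}^{N-1}\exp\Big(-\frac{k2^j}{A(t)}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

Call $\psi:[1,\infty)\to(0,\infty)$ {\em regular} if $\psi(x)/x$ is nondecreasing and $\psi(x)/x^2$ is nonincreasing.

\begin{thm}\label{thm:all}
Let $k\ge2$, let $\psi$ be regular, and let $\sigma=\int_1^\infty{\rm d}x/\psi(x)$. Consider the guarantee
\begin{equation}\label{eq:guarantee}
\bar\Delta_N\le\frac{Bk}N\sum_{t=0}^{N-1}\psi\Big(\frac{A(t)}k\Big)\quad\text{for all $\On$ and $N$}.
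\end{equation}
If a blind code satisfies \eqref{eq:guarantee}, then $B\ge\sigma/12$. If $\sigma<\infty$, then a layered code satisfies \eqref{eq:guarantee} with $B=3000\,\sigma$. In particular, some blind code satisfies \eqref{eq:guarantee} with a finite $B$ if and only if $\sigma<\infty$.
\end{thm}
\begin{proof}
Regularity gives $\psi(A(t)/k)\le\psi(1/p)[1+(pA(t)/k)^2]$. Averaging \eqref{eq:guarantee} over memoryless patterns and using Lemma~\ref{lem:bench}(iii), we get $\bar\Delta(p)\le3Bk\psi(1/p)$. By \eqref{eq:kraft}, $\sigma/(3Bk)\le2/(k-1)$, and so $B\ge\sigma/12$.

Now let $\sigma<\infty$. Since $\psi(x)\le(x/2^j)^2\psi(2^j)$ for $x\ge2^j$, the integral of $1/\psi$ over $[2^j,2^{j+1}]$ is at least $2^j/(2\psi(2^j))$. Hence the shares $s_j=2^j/(2\sigma\psi(2^j))$ sum to at most one. The frame lengths $P_j=\lceil16\sigma k\psi(2^j)\rceil$ are nondecreasing and unbounded. As $16\sigma k\psi(2^j)\ge8$, they are at most $18\sigma k\psi(2^j)$. We have
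\[
\Delta(t)\le2P_0+\sum_{j\ge0}2P_{j+1}\mathbf 1\{\Delta(t)>2P_j\}.
\]
Writing $x_t=A(t)/k\ge1$, Lemma~\ref{lem:tail} therefore gives
\[
N\bar\Delta_N\le36\sigma k\sum_{t=0}^{N-1}\Big[\psi(1)+2e\sum_{j\ge0}\psi(2^{j+1})e^{-2^j/x_t}\Big].
\]
With $y=2^j/x_t$, regularity gives $\psi(2^{j+1})\le(2y+4y^2)\psi(x_t)$. Moreover,
\[
(2y+4y^2)e^{-y}\le\int_{y/2}^y\Big(4+\frac{32}3v\Big)e^{-v}\,{\rm d}v .
\]
The intervals $(y/2,y]$ for different $j$ are disjoint, so the sum over $j$ is at most $\frac{44}3\psi(x_t)$. Finally, $\psi(1)\le\psi(x_t)$ and $36(1+88e/3)<3000$.
\end{proof}

For example, $\psi(x)=x\ln^{1+\epsilon}(e^2x)$ is achievable for every $\epsilon\in(0,1]$, and is not achievable for $\epsilon=0$. We have not optimized the constants.

Let ${\rm OPT}_N(\On)$ be the least value of $\bar\Delta_N$ for a source that knows $\On$ in advance. Let $\rho(N,k)$ be the infimum over blind codes of the competitive ratio $\sup_\On\bar\Delta_N/{\rm OPT}_N(\On)$.

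\begin{cor}\label{cor:ratio}
For $N\ge k\ge2$,
\[
\frac1{18}\ln\frac Nk\le\rho(N,k)\le3000\Big(1+\ln\frac{2N}k\Big).
\]
\end{cor}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:all} to $\psi(x)=\max\{x,kx^2/(2N)\}$. Here $\sigma=1+\ln(2N/k)$, and $k\psi(A(t)/k)=A(t)$ for $t<N$. Lemma~\ref{lem:bench}(i) gives the claim. For the lower bound, a code with ratio $\rho$ has $\bar\Delta_N(p)\le3\rho k/p$ by Lemma~\ref{lem:bench}(ii) and (iii). Taking $Z=N/k$ in \eqref{eq:finite} gives $\ln(N/k)/(3\rho k)\le6/k$.
\end{proof}

We now turn to Markov service and show that the constant in \eqref{eq:minimax} is sharp for long updates. For $\delta\in(0,1)$ and $\gamma\in(0,1]$, let $\mathcal C(\delta,\gamma)$ be the class of Markov links with $p\ge\delta$ and $\gamma\le\ko+\kf\le1$. The code behind the next lemma replaces the random choice of a layer by strict priorities.

\begin{lemma}\label{lem:priority}
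Let $\eta\in(0,\frac12]$. Suppose that $J=\lceil\log_2(1/\delta)\rceil\ge2/\eta$ and $\varepsilon=36/(\eta^2k\gamma)+2^{-\eta k/4}<1$. Put
\[
G=\frac1\eta+\Big(\frac{J+2}{2(1-\eta)}+1\Big)\frac{1+\varepsilon}{2(1-\varepsilon)}.
\]
There is one blind code that, on every link in $\mathcal C(\delta,\gamma)$, satisfies
\[
p\,\bar\Delta\le\Big(1+\eta+\frac1k\Big)\frac{kG}{\ln2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:priority}.
\end{proof}

\begin{thm}\label{thm:sharp}
As $\delta\to0$ and $k\gamma\to\infty$, at any relative speeds,
\[
\inf_{\text{\rm blind codes}}\ \sup_{\mathcal C(\delta,\gamma)}p\,\bar\Delta
=(1+o(1))\,\frac{k}{4\ln^22}\,\ln\frac1\delta .
\]
\end{thm}
\begin{proof}
The class contains all memoryless links with $p\ge\delta$, and $k\ge k\gamma\to\infty$. So the lower bound follows from \eqref{eq:minimax}. For the upper bound, fix $\eta$ in Lemma~\ref{lem:priority}. Then $\varepsilon\to0$ and $G\sim\ln(1/\delta)/(4(1-\eta)\ln2)$. The bound of the lemma is thus asymptotically $(1+\eta)/(1-\eta)$ times the claimed value, and $\eta$ is arbitrary.
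\end{proof}

\begin{remark}
The constant $2$ in \eqref{eq:kraft} is also sharp for large $k$. Take $\gamma=1$ and fix the offset $\theta=0$ in Appendix~\ref{app:priority}. By \eqref{eq:conditional}, $\bar\Delta(1/z)\le(1+\eta+1/k)k2^jG$ for $2^{j-1}<z\le2^j$ and $1\le j\le J$. The integral in \eqref{eq:kraft} is then at least $J/(2(1+\eta+1/k)kG)$. After multiplication by $k$, this tends to $2(1-\eta)/(1+\eta)$ as $k,J\to\infty$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:kraft} covers two variants. First, suppose that an update counts as decoded when it can be estimated with error probability at most $\epsilon$, given $R$ and $\On$. Fano's inequality lets us use Lemma~\ref{lem:info} with $b=(1-\epsilon)k-\log_q2$, and the theorem holds with $b-1$ in place of $k-1$ whenever $b>1$. Second, suppose that the state is drawn independently once per block of $\beta<k$ slots. Treating each block as one symbol and dividing entropies by $\beta$ gives the theorem with $k-\beta$ in place of $k-1$. The penalty thus appears as soon as an update is longer than one block.
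\end{remark}

\section{Summary}
We have determined the cost in age of not observing an On-Off service, for independent uniform updates in slotted time. A source that observes the link is within a factor three of optimal without any coding. A blind source loses nothing when updates have one symbol. With two or more symbols it is bound by the Kraft-type inequality \eqref{eq:kraft}, which forces a logarithmic penalty. Layered codes attain this limit up to an absolute constant on arbitrary patterns. They attain the exact leading constant $1/(4\ln^22)$ on Markov links in the regime of Theorem~\ref{thm:sharp}. The exact constants for a fixed update length, and for arbitrary patterns, remain open.

\appendix

\subsection{Proof of Lemma \ref{lem:bench}}\label{app:bench}
(i) Fix $R$ and $\On$, and suppose that update $u\ge1$ is decoded at time $t$. The symbols sent before slot $u$ are jointly independent of $W_u$. Hence
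\[
k=I(W_u;X_{\On\cap[1,t]})\le H(X_{\On\cap[u,t]})\le|\On\cap[u,t]|,
\]
so $t+1-u\ge A(t)$. The initial update satisfies the same bound by convention.

(ii) Let $d_0=0$, and let $d_1<d_2<\cdots$ be the delivery times. Round $i$ consists of the times $d_{i-1}\le t<d_i$, with the last round cut off at the horizon. Let $m_i$ be the length of round $i$, and put $m_0=k$. At time $t=d_{i-1}+s$ in round $i$, we have $\Delta(t)=m_{i-1}+s$. Fewer than $k$ of the last $s$ slots were On, so $A(t)\ge\max\{k,s+1\}$. The sum $B_i$ of $A(t)$ over round $i$ is therefore at least $\max\{km_i,m_i^2/2\}$.

The sum of $\Delta(t)$ over round $i$ is at most $m_{i-1}m_i+m_i^2/2$. This is at most $2B_1$ for $i=1$. For $i\ge2$ it is at most $B_{i-1}+2B_i$, because $m_{i-1}m_i\le(m_{i-1}^2+m_i^2)/2$. The total is at most $3\sum_iB_i$.

(iii) The variable $A(t)$ is stochastically dominated by a sum of $k$ independent geometric variables with mean $1/p$. That sum has mean $k/p$ and variance at most $k/p^2$.

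\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}
Let $\Phi(S)$ denote the left side of \eqref{eq:info}, and let $h(S)=H(X_S\,|\,W_{D(S)})\ge0$. We prove the stronger bound
\begin{equation}\label{eq:strong}
(b-1)\Phi(S)+h(S)\le|S|
\end{equation}
by induction on $|S|$. If $|S|\le1$, then $D$ is empty on all subsets of $S$ because $b>1$. So $\Phi(S)=0$ and \eqref{eq:strong} holds.

Let $|S|=n\ge2$. For $i\in S$, write $S-i$ for $S\setminus\{i\}$, and put
\[
D=D(S),\quad D_i=D(S-i)\subseteq D,\quad r_i=|D\setminus D_i|.
\]
Thus $r_i$ is the number of messages lost when symbol $i$ is deleted. We find how $\Phi$ and $h$ change under such deletions.

Let $d_j$ be the average of $|D(T)|$ over the $j$-element subsets $T$ of $S$, so that $d_0=d_1=0$. For $j\ge2$,
\[
\binom nj\int_0^1p^{j-2}(1-p)^{n-j}\,{\rm d}p=\frac n{j(j-1)}.
\]
Expanding $\E|D(S_p)|$ by the size of $S_p$, and doing the same for each $S-i$, gives
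\begin{align*}
\Phi(S)&=d_n+n\sum_{j=2}^n\frac{d_j}{j(j-1)},\\
\sum_{i\in S}\Phi(S-i)&=nd_{n-1}+n(n-1)\sum_{j=2}^{n-1}\frac{d_j}{j(j-1)}.
\end{align*}
Since $\sum_ir_i=n(d_n-d_{n-1})$, it follows that
\begin{equation}\label{eq:phi}
(n-1)\Phi(S)=\sum_{i\in S}\Phi(S-i)+\sum_{i\in S}r_i .
\end{equation}

Next, the chain rule gives
\begin{align*}
h(S-i)&=H(X_S|W_{D_i})-H(X_i|X_{S-i},W_{D_i})\\
&=h(S)+I(W_{D\setminus D_i};X_S|W_{D_i})\\
&\qquad-H(X_i|X_{S-i},W_{D_i}).
\end{align*}
The messages are independent, so the mutual information here is at least $\sum_{u\in D\setminus D_i}I(W_u;X_S)\ge br_i$. Put $g_i=H(X_i|X_{S-i},W_D)$. If $r_i=0$, the last entropy in the display equals $g_i$. If $r_i\ge1$, it is at most $1\le r_i$. In both cases,
\[
h(S-i)\ge h(S)+(b-1)r_i-g_i .
\]
Conditioning reduces entropy, so the chain rule also gives $\sum_ig_i\le H(X_S|W_D)=h(S)$. Summing over $i$, we obtain
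\begin{equation}\label{eq:h}
(n-1)h(S)\le\sum_{i\in S}h(S-i)-(b-1)\sum_{i\in S}r_i .
\end{equation}
Add $b-1$ times \eqref{eq:phi} to \eqref{eq:h}. The terms in $r_i$ cancel, and the induction hypothesis yields
\[
(n-1)\big[(b-1)\Phi(S)+h(S)\big]\le n(n-1).
\]
This proves \eqref{eq:strong}.

If $b=k$ and one $k$-symbol message is encoded by an MDS code of length $n$, then $d_j=\mathbf 1\{j\ge k\}$ and the formula above gives $\Phi(S)=n/(k-1)$. Both sides of \eqref{eq:info} are additive over separately encoded messages, which verifies the equality claimed after the lemma.

\subsection{Proof of Lemma \ref{lem:gaps}}\label{app:gaps}
Let $\varphi(x)=1/x-x+c\ln x$. With sums running over the interval lengths $g$ at parameter $z$, define
\[
F(z)=\sum_gg\,\varphi\Big(\frac g{\alpha z}\Big)
=\alpha z\,m(z)-\frac{Q(z)}{\alpha z}+c\sum_gg\ln\frac g{\alpha z}.
\]
The partition changes finitely many times. Between changes,
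\[
F'(z)=\alpha m(z)+\frac{Q(z)}{\alpha z^2}-\frac{cN}z .
\]
Each change is a sequence of merges of two intervals. Merging lengths $g$ and $g'$ at parameter $z$ changes $F$ by
\begin{equation}\label{eq:jump}
-\alpha z-\frac{2gg'}{\alpha z}+c\ln2\,(g+g')\,h_2\Big(\frac g{g+g'}\Big),
\end{equation}
where $h_2$ is the binary entropy in bits. We use the standard bound $h_2(x)\le2\sqrt{x(1-x)}$ for $0\le x\le1$ \cite{JLin}. As $c\ln2=\sqrt2$, the last term of \eqref{eq:jump} is at most $2\sqrt{2gg'}$, which is at most $\alpha z+2gg'/(\alpha z)$. So no merge increases $F$, and
\begin{equation}\label{eq:Fint}
F(Z)-F(1)\le\int_1^Z\Big[\alpha m(z)+\frac{Q(z)}{\alpha z^2}\Big]{\rm d}z-cN\ln Z .
\end{equation}
The functions $1/x+c\ln x$ and $x-c\ln x$ both have minimum $c(1-\ln c)$. This exceeds $c/4$, because $c<2.1<e^{3/4}$. Therefore
\[
F(Z)\ge-\frac{Q(Z)}{\alpha Z}+\frac{cN}4,\qquad F(1)\le\alpha m(1)-\frac{cN}4 .
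\]
Substituting these bounds in \eqref{eq:Fint} gives \eqref{eq:gaps}.

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}
Write $P=P_j$ and $s=s_j$, and consider the frame $I_r=\{(r-1)P+1,\dots,rP\}$ for $r\ge1$. Let $a$ be a median of the values $A(t)$, $t\in I_r$, chosen among those values. Then $A(t)\le a$ for at least $P/2$ slots of the frame, and $A(t)\ge a$ for at least $P/2$ slots.

We first count On slots. Select the latest $t\in I_r$ with $A(t)\le a$, discard the window $(t-a,t]$, and repeat while possible. This yields at least $P/(2a)$ disjoint windows, each containing at least $k$ On slots. All but possibly the last lie inside $I_r$. The number $M$ of On slots in the frame thus satisfies
\[
M\ge k\Big(\frac P{2a}-1\Big).
\]

Let $\pi_r$ be the probability that the layer-$j$ coefficient vectors received in $I_r$ do not span $\F^k$. As long as their rank is below $k$, each On slot raises it with conditional probability at least $s(1-1/q)\ge s/2$. Let $Y$ be binomial with parameters $M$ and $s/2$. Then
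\begin{align*}
\pi_r&\le\Prob[Y<k]\le2^k\,\E[2^{-Y}]\le\exp(k\ln2-sM/4)\\
&\le\exp\Big(k\Big[1-\frac{sP}{8a}\Big]\Big)
\le\exp\Big(k\Big[1-\frac{k2^j}a\Big]\Big),
\end{align*}
where we used $\ln2+\frac14<1$ and $sP\ge8k2^j$. Since also $\pi_r\le1$, we get $\pi_r\le\exp(1-k2^j/a)$. At least half of the slots of the frame have $A(t)\ge a$, so
\begin{equation}\label{eq:frame}
P\pi_r\le2e\sum_{t\in I_r}\exp\Big(-\frac{k2^j}{A(t)}\Big).
\end{equation}

For $t<P$ we have $\Delta(t)\le t+k\le2P$. For $rP\le t<(r+1)P$, we have $\Delta(t)\le2P$ whenever the update of frame $I_r$ is decoded, so $\Prob[\Delta(t)>2P]\le\pi_r$. Summing \eqref{eq:frame} over all $r$ with $rP<N$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:priority}}\label{app:priority}
{\em The code.} Draw $\theta$ uniformly from $[0,1)$ as part of the seed, and set
\[
\ell_0=\lceil(1+\eta)k2^\theta\rceil,\qquad
T_0=\Big\lceil\frac{(J+2)\ell_0}{2(1-\eta)}\Big\rceil .
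\]
For $0\le j\le J$, let $\ell_j=2^j\ell_0$ and $T_j=2^jT_0$. At the start of each slot $u=rT_j+1$, $r\ge0$, layer $j$ releases a job of $w_j$ coded symbols of $W_u$. Here $w_0=\ell_0$, and $w_j=\ell_j/2$ for $j\ge1$. In every slot the source sends one symbol from the oldest pending job of the lowest nonempty layer, or $0$ if no job is pending. The periods are nested, so each update $rT_j+1$ gets $w_0+\dots+w_j=\ell_j$ symbols from layers $0,\dots,j$. Given $\theta$, the schedule is deterministic.

{\em Delay.} The total load is
\[
\sum_{j=0}^J\frac{w_j}{T_j}=\frac{(J+2)\ell_0}{2T_0}\le1-\eta .
\]
In any $x$ consecutive slots, layers $0,\dots,j$ therefore release at most $(1-\eta)x+\ell_j$ symbols. A maximal run of slots serving these layers contains only work released during that run, so its length is at most $\ell_j/\eta$. Hence the $\ell_j$ symbols of update $rT_j+1$ are all sent in $(rT_j,rT_j+\ell_j/\eta]$. These windows are disjoint for different $r$, since $T_j/\ell_j\ge(J+2)/2\ge1/\eta$.

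{\em Decoding.} Fix $\theta$ and a link in $\mathcal C(\delta,\gamma)$. Let
\[
j=\lceil\log_2(1/p)-\theta\rceil\in\{0,\dots,J\},
\]
so that $\mu:=p\ell_j\ge(1+\eta)k$. Say that attempt $r$ {\em fails} if the received coefficient vectors, among these $\ell_j$ symbols of update $rT_j+1$, do not span $\F^k$. We show that it fails with probability at most $\varepsilon$, conditionally on everything up to slot $rT_j$.

Put $\kappa=\ko+\kf\in[\gamma,1]$. The link can be generated as follows: in each slot, with probability $\kappa$, its state is redrawn and is On with probability $p$. From slot $rT_j$ on, run a stationary copy of the chain with the same redraws. The two chains agree from the first redraw onward. The number of slots in which they differ thus has mean at most $1/\gamma$, and it exceeds $\eta k/4$ with probability at most $4/(\eta k\gamma)$.

Let $C$ be the number of the $\ell_j$ slots in which the stationary copy is On. Its states at distance $d$ have covariance $p(1-p)(1-\kappa)^d$. So $C$ has mean $\mu$ and variance at most $2\mu/\gamma$. Since $\mu-(1+\eta/2)k\ge\mu\eta/4$, Chebyshev's inequality gives
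\[
\Prob[C<(1+\eta/2)k]\le\frac{32}{\eta^2\mu\gamma}\le\frac{32}{\eta^2k\gamma}.
\]
Outside these two events, at least $k+\eta k/4$ independent uniform vectors are received. A union bound over the fewer than $q^k$ hyperplanes shows that they fail to span with probability at most $2^{-\eta k/4}$. The three probabilities sum to at most $\varepsilon$.

{\em Mean age.} Let $d=\lfloor\ell_j/\eta\rfloor$. For $t\ge d$, let $r$ be the largest integer with $rT_j+d\le t$. Attempts $0,\dots,r$ are complete by time $t$. If attempt $r$ succeeds, then $\Delta(t)\le t-rT_j$. Each consecutive failure, counting back from $r$, adds at most $T_j$ to this bound. This remains true if all attempts fail, because $k\le T_j$. The last $i$ attempts all fail with probability at most $\varepsilon^i$, so
\[
\E[\Delta(t)\,|\,\theta]\le t-rT_j+\frac{\varepsilon T_j}{1-\varepsilon}.
\]
Over each period, $t-rT_j$ averages at most $d+T_j/2$. Using $T_j/\ell_j\le(J+2)/(2(1-\eta))+1$, we obtain
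\begin{equation}\label{eq:conditional}
\frac1N\sum_{t=0}^{N-1}\E[\Delta(t)\,|\,\theta]\le\ell_jG+O(1/N),
\end{equation}
where the error term is uniform in $\theta$.

It remains to average over $\theta$. We have $\ell_j\le(1+\eta+1/k)k2^{j+\theta}$. By the choice of $j$, $2^{j+\theta}=2^{\theta'}/p$ with $\theta'$ uniform on $[0,1)$. Since $\E[2^{\theta'}]=1/\ln2$, the lemma follows from \eqref{eq:conditional}.

\end{document}
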